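# Drift-Free Wrench Parametrisations for Multi-Contact Jerk Control and the Price of Covering the Friction Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jerk controller of Gazar, Nava, Andrade Chavez and Pucci writes each contact wrench as an invertible function of six free variables. Their function covers only part of the friction cone, and with several contacts their stability result assumes that the free variables stay bounded. This paper studies how far a change of parametrisation alone can remove both limitations, for the momentum dynamics with fixed contacts and zero null-space input. We construct a non-explicit $C^1$ parametrisation of the whole contact stability set that is *drift-free*: the free variables return whenever the total wrench does, in every stance. They are then bounded exactly when the demanded total wrench stays in a compact subset of the feasible set. Closed-form drift-free maps, with locally Lipschitz gradient, are given for regular friction pyramids. Finally, we prove a sharp limit for drift-free maps that are scale-equivariant, as the original map is when the minimum normal force is zero. If such a map covers the moment constraints entirely, and ratios of its constraint margins vary with exponential rate at most $L$, then it covers only a friction pyramid with at most $\pi L/2$ sides. The best coverage in this class is $1-8/(3L^2)+O(L^{-3})$.

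## I. Introduction

A robot in contact with its environment must keep its contact wrenches inside a set defined by friction and unilaterality. Gazar et al. [1] enforce this by writing each wrench as $\phi(\xi)$, with $\xi$ unconstrained, and computing $\dot\xi$ through a Moore–Penrose pseudoinverse. Their results leave two limitations: *i)* the map $\phi$ covers more than 90% of the friction cone, but not all of it; *ii)* boundedness of $\xi$ is proved locally for one contact, and assumed for several.

The second limitation is related to a classical phenomenon. Under pseudoinverse control, a closed path of the task need not produce a closed path of the redundant variables [2], [3]. The usual remedies change the control law, for instance by weighting the pseudoinverse [4] or by minimising a barrier over the contact forces [5]. Jerk control offers another possibility, because the map being inverted is itself a design choice.

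Drift disappears when the metric induced by $\phi$ is the Hessian of a function. The same condition turns reparametrised gradient descent into mirror descent [6]–[8]. Its standard bijective examples are coordinatewise maps and their linear images, while the general construction of [9] uses Nash's embedding theorem and adds variables. For a bijection, the Hessian metric must be complete and flat. Smooth flat Hessian metrics obey an overdetermined system in dimension three and above [10], for which both complete examples [11] and rigidity theorems [12] are known. To our knowledge, no earlier construction applies to a circular friction cone, or to pyramids approximating it arbitrarily well.

This paper keeps the control law of [1], with fixed contacts and zero null-space input, and changes only $\phi$. Its contributions are:

- *a)* a $C^1$ drift-free parametrisation of the whole contact stability set;
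- *b)* closed-form drift-free parametrisations of regular friction pyramids;
- *c)* an asymptotically sharp trade-off between coverage and sensitivity, among scale-equivariant drift-free maps that cover the moment constraints;
- *d)* a necessary and sufficient condition for boundedness of $\xi$ under the maps *a)* and *b)*, for any number of contacts.

Section II sets up the problem. Section III constructs the parametrisations, and Section IV gives the limits on them. Section V treats stability, and Section VI concludes. All proofs are in the Appendix.

## II. Background

### A. Notation

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $|\cdot|_\infty$ the maximum norm.
- $A^\dagger$ is the Moore–Penrose pseudoinverse, and $S(x)y=x\times y$.
- $DY$ is the Jacobian of a map $Y$. Inequalities between symmetric matrices refer to their quadratic forms.

### B. Robot Modelling

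The robot has mass $m$, centre of mass $c$, and momentum $H\in\mathbb R^6$, whose linear part is $m\dot c$. It makes $n_c$ rigid contacts at fixed points $o_k$, with wrenches $f=(f^1,\dots,f^{n_c})$. Then

$$\dot H=Af-mge_3,\qquad A=X(c)\bar A,\qquad \bar A=[\bar A_1,\dots,\bar A_{n_c}],$$

$$X(c)=\begin{bmatrix}I&0\\-S(c)&I\end{bmatrix},\qquad \bar A_k=\begin{bmatrix}I&0\\S(o_k)&I\end{bmatrix}.$$

We call $\bar A$ the *stance* and $w=\bar Af$ the *total wrench*. Only the constancy and invertibility of the blocks $\bar A_k$ will be used. Contact orientations and linear changes of wrench coordinates can therefore be absorbed in them.

### C. Contact Stability Constraints

The constraints of [1] bound the tangential force, the centre of pressure and the torsional moment. After a linear change of coordinates they define the open convex set

$$\mathcal K=\{f_z(1,p,q):\ f_z>f_z^{min},\ p\in\mathbb D,\ q\in(-1,1)^3\},$$

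where $\mathbb D$ is the open unit disc and $f_z^{min}\ge0$. For $P\subset\mathbb D$, let

$$\mathcal K(P)=\{t(1,p,q):\ t>0,\ p\in P,\ q\in(-1,1)^3\}.$$

This cone covers the three moment constraints entirely. Its *coverage* of the friction cone is $\operatorname{area}(P)/\pi$. All statements involving $\mathcal K(P)$ or scale-equivariance assume $f_z^{min}=0$.

### D. Problem Statement

A *parametrisation* is a $C^1$ bijection $\phi:\mathbb R^6\to\mathcal K'\subset\mathcal K$ with everywhere invertible gradient $\Phi$, as in [1, Lemma 1]. We set $f^k=\phi(\xi^k)$, and also write $\xi$ and $\Phi$ for the stacked variables and the block-diagonal gradient. With zero null-space input, the momentum controllers of [1] are

$$\dot\xi=(A\Phi)^\dagger(\ddot H^*-\dot Af),\tag{1}$$

where $\ddot H^*$ is the commanded momentum acceleration. Since $X(c)$ is invertible, (1) implies

$$\dot\xi=(\bar A\Phi)^\dagger\dot w.\tag{2}$$

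We call $\phi$ *drift-free* in a stance if, along every piecewise $C^1$ solution of (2), $w(t_1)=w(t_0)$ implies $\xi(t_1)=\xi(t_0)$.

We call $\phi$ *scale-equivariant* if there is a unit vector $\mathbf v$ such that

$$\phi(\xi+s\mathbf v)=e^s\phi(\xi)\qquad\forall\,\xi,s.$$

The map of [1] has this property when $f_z^{min}=0$, with $\mathbf v=e_3$ and $f_z=e^{\xi_3}$.

The problem is to find how much of $\mathcal K$ a drift-free parametrisation can cover, and at what cost.

## III. Drift-Free Wrench Parametrisations

### A. Parametrisations with a potential

For $x=\phi(\xi)$, define $G(x)=(\Phi(\xi)\Phi(\xi)^\top)^{-1}$. A *potential* of $\phi$ is a function $\psi\in C^2(\mathcal K')$ with $\nabla^2\psi=G$.

**Lemma 1.** *Let $\phi$ be a parametrisation.*

1. *If $\phi$ has a potential $\psi$, then $\mathcal K'$ is convex, $\phi$ is drift-free in every stance, and*
$$|\phi^{-1}(x)-\phi^{-1}(x')|^2\le(\nabla\psi(x)-\nabla\psi(x'))^\top(x-x').\tag{3}$$
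2. *If $\phi$ is scale-equivariant and drift-free in one stance with $n_c\ge2$, then $\psi=-\mathbf v^\top\phi^{-1}$ is a potential.*

The proof is in Appendix A. Item 1) adapts known arguments on Hessian metrics [13] and mirror flows [9].

By item 2), the map of [1] with $f_z^{min}=0$ drifts in every stance with two or more contacts. Indeed, its only candidate in item 2) is $-\log f_z$, whose Hessian has rank one.

### B. Covering the whole contact stability set

**Lemma 2.** *The following properties hold.*

1. *Every nonempty open convex subset of $\mathcal K$ is the image of a parametrisation with a potential. This includes $\mathcal K$ itself, for every $f_z^{min}\ge0$.*
2. *If $f_z^{min}=0$, then $\mathcal K$ is the image of a scale-equivariant parametrisation with a potential.*

The proof is in Appendix B. Convexity is thus the only restriction on the image of a parametrisation with a potential, and no additional variables are needed.

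The proof follows Nash's $C^1$ iteration [14]. As in [15], the oscillating part of the error is absorbed by a linear term, here the Hessian. There is no extra dimension in which to corrugate, so we stretch and compress by a positive factor, which preserves invertibility. The resulting map is an infinite limit, and we only prove it to be $C^1$.

### C. A closed form for friction pyramids

Let $P_N$ be the open regular $N$-gon inscribed in $\mathbb D$, with $N\ge4$. Rescale the moment coordinates so that $\mathcal K(P_N)$ is the cone over

$$Q=P_N\times(-N^{-1/2},N^{-1/2})^3.$$

Set $\mathbf v=(1,0,\dots,0)$. For each nonempty face $F$ of $\bar Q$, with centre $z_F$, define

$$v_F=\frac{(1,z_F)}{1+|z_F|^2}.$$

A *flag* is a chain of faces $F_1\subset\dots\subset F_6=\bar Q$ with $\dim F_i=i-1$. It defines six vectors $r_i=v_{F_i}-v_{F_{i-1}}$, where $v_{F_0}=0$.

**Lemma 3.** *For every flag, set*

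$$\phi_N\Big(\sum_{i=1}^6u_ir_i\Big):=\sum_{i=1}^6e^{u_i}r_i\qquad\text{whenever }u_1\ge\dots\ge u_6.\tag{4}$$

*Then:*

1. *Eq. (4) defines a scale-equivariant parametrisation of $\mathcal K(P_N)$ with locally Lipschitz gradient;*
2. *$\phi_N$ has a potential, and is therefore drift-free in every stance.*

The proof is in Appendix C. Vernicos [16] also maps a polytope logarithmically, one barycentric cell at a time, and obtains a bi-Lipschitz map. In (4) the cells are chosen so that the gradients match as well. This uses the fact that $Q$ is perfectly centred in the sense of [17].

Evaluating (4) requires one sector lookup and one sort. Write the $p$-part of $\xi$ as $\alpha$ times a vertex of $P_N$ plus $\alpha'$ times an adjacent edge midpoint, with $\alpha,\alpha'\ge0$. That vertex and the signs of the $q$-part select $F_1$. The increasing order of the five numbers $\alpha$, $\alpha+\alpha'$ and $\sqrt N|\xi_{q_j}|$ gives the order in which the factors of the face are enlarged.

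The coverage of $\phi_N$ is

$$C(N)=\frac N{2\pi}\sin\frac{2\pi}N.$$

## IV. Limits of Drift-Free Parametrisations

### A. Coverage and sensitivity

A linear form that is positive on a convex cone $\mathcal K'$ measures the margin of a wrench with respect to one constraint. The largest change in a ratio of two margins is given by Hilbert's projective distance,

$$d(x,x')=\sup_{\lambda,\mu>0\text{ on }\mathcal K'}\ \log\frac{\lambda(x)\mu(x')}{\lambda(x')\mu(x)}.$$

The *sensitivity* of $\phi$ is the infimum of the numbers $L$ such that, for some constant $B$,

$$d(\phi(\xi),\phi(\xi'))\le L|\xi-\xi'|+B\qquad\forall\,\xi,\xi'.\tag{5}$$

In [1], the norm of $\xi$ is proposed as a warning that a contact is about to break. Inequality (5) bounds how fast relative margins can collapse as that norm grows. Scale-equivariance fixes the unit of $\xi$, without which $L$ could be scaled away. Since $B$ is arbitrary, lower bounds on the sensitivity also apply to Lipschitz constants.

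**Theorem 1.** *Assume that:*

- *$\phi$ is a scale-equivariant parametrisation;*
- *$\phi$ is drift-free in at least one stance with $n_c\ge2$;*
- *its sensitivity is at most $L<\infty$.*

*Then:*

1. *$\mathcal K'$ is a polyhedral cone with at most $(1+L/2)^5$ extreme rays, so $\mathcal K'\ne\mathcal K$;*
2. *if $\mathcal K'=\mathcal K(P)$, then $P$ is a polygon with at most $\pi L/2$ sides.*

*Conversely:*

3. *the sensitivity of $\phi_N$ is at most $(2+3/N)(N/\pi+\pi/2)<2N/\pi+6$.*

*Hence, for $L\ge9$, the supremum $C^*(L)$ of the coverage over the maps in item 2) satisfies*

$$C\big(\lfloor\pi(L-6)/2\rfloor\big)\le C^*(L)\le C\big(\lfloor\pi L/2\rfloor\big),\qquad C^*(L)=1-\frac8{3L^2}+O(L^{-3}).\tag{6}$$

The proof is in Appendix D. It uses an inequality due to Tholozan [18] and Hildebrand [19], which we reprove for $C^2$ potentials, and a theorem of Colbois and Verovic [20]. Table I evaluates the bounds.

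*Table I. Scale-equivariant drift-free parametrisations of $\mathcal K(P_N)$.*

| $N$ | Coverage | Every map has sensitivity at least | $\phi_N$ has sensitivity at most |
|---|---|---|---|
| 8 | 90.0% | 5.0 | 9.8 |
| 12 | 95.5% | 7.6 | 12.2 |
| 26 | 99.0% | 16.5 | 20.9 |
| 82 | 99.9% | 52.2 | 56.4 |

Among scale-equivariant maps, full coverage, absence of drift and finite sensitivity are therefore incompatible, although any two can be achieved. Lemmas 2 and 3 provide two of the pairs. For the third, take $e^s(1,p,q)$ with $p=y/\sqrt{1+|y|^2}$, $y\in\mathbb R^2$, and $q_j=\tanh y_j'$. Each factor is Lipschitz into its Hilbert distance, so the sensitivity is finite.

### B. Regularity

Call a scale-equivariant map *centrally symmetric* if reversing the component of $\xi$ orthogonal to $\mathbf v$ sends $f_z(1,p,q)$ to $f_z(1,-p,-q)$. The map of [1] has this symmetry, and so does $\phi_N$ for even $N$.

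**Lemma 4.** *No scale-equivariant, centrally symmetric parametrisation of class $C^2$ is drift-free in a stance with $n_c\ge2$.*

The proof is in Appendix E. In this symmetry class, the locally Lipschitz gradient of $\phi_N$ cannot be improved to a continuously differentiable one, whatever the coverage.

## V. Momentum-Based Jerk Control

Let $H_d$ be a $C^2$ reference, and let $c_d$ be an associated centre-of-mass trajectory. Set $\tilde H=H-H_d$. The law (1) imposes $\ddot H=\ddot H^*$. Both choices of $\ddot H^*$ in [1, Lemmas 2 and 3] make this an exponentially stable linear system in $(\tilde H,\dot{\tilde H})$, with an integral state in the second case.

Its solution $(H^\circ,c^\circ)$ from a given initial state does not depend on $\phi$. Define the *demanded* and *reference* total wrenches

$$w^\circ=X(c^\circ)^{-1}(\dot H^\circ+mge_3),\qquad w_d=X(c_d)^{-1}(\dot H_d+mge_3),$$

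and the open set of feasible total wrenches $\mathcal W=\sum_k\bar A_k\mathcal K'$.

**Lemma 5.** *Assume that:*

- *the robot makes $n_c\ge1$ fixed contacts, and the wrenches $\phi(\xi^k)$ are realised exactly;*
- *$\phi$ has a potential;*
- *$\dot\xi$ is given by (1), with either of the above choices of $\ddot H^*$.*

*Then:*

1. *the closed loop has a unique solution, which exists precisely until $w^\circ$ leaves $\mathcal W$;*
2. *$\xi$ is bounded if and only if $w^\circ$ stays in a compact subset of $\mathcal W$;*
3. *if $c_d$ is bounded and $w_d$ stays in a compact subset of $\mathcal W$, then sufficiently small initial errors, including $c(0)-c_d(0)$, give a global solution with bounded $\xi$ and exponentially decaying $(\tilde H,\dot{\tilde H})$.*

The proof is in Appendix F. It uses the Bregman projection argument familiar from mirror descent [21].

With the map of Lemma 2, $\mathcal W$ contains every total wrench that the contact constraints allow. Item 1) is then optimal: no controller respecting those constraints can impose the same error dynamics for longer.

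## VI. Conclusions and Future Work

A change of parametrisation alone gives jerk control full coverage of the contact constraints and removes its multi-contact drift. Among scale-equivariant maps, achieving both requires infinite sensitivity. When the moment constraints are fully covered, the closed-form maps (4) realise the optimal trade-off, including its leading constant.

The results concern the momentum dynamics under (1), and no simulations or experiments are reported. They do not address joint limits, sensor errors, or the null-space and regularisation terms used in the experiments of [1]. In particular, Theorem 1 does not constrain controllers that use such terms. We leave open whether a $C^2$ drift-free parametrisation of $\mathcal K$ exists without the symmetries of Lemma 4.

## Appendix

### A. Proof of Lemma 1

Eq. (2) says that $\dot\xi$ lies in the range of $(\bar A\Phi)^\top$. Equivalently, for some $\eta(t)\in\mathbb R^6$,

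$$G(f^k)\dot f^k=\bar A_k^\top\eta,\qquad k=1,\dots,n_c.\tag{7}$$

**Proof of 1):** Suppose that the segment $x(t)=x'+t(x-x')$, $0\le t\le1$, lies in $\mathcal K'$. For $\xi(t)=\phi^{-1}(x(t))$,

$$\int_0^1|\dot\xi|^2dt=\int_0^1\dot x^\top G\dot x\,dt=(\nabla\psi(x)-\nabla\psi(x'))^\top(x-x').$$

By Cauchy–Schwarz, this bounds $|\xi(t)-\xi(0)|^2$ for every $t$.

Fix $x'$. The set of $x$ for which the segment lies in $\mathcal K'$ is nonempty and open. If such points converge to a point of $\mathcal K'$, the bound confines their segments to the image under $\phi$ of a closed ball. Hence the set is also closed in $\mathcal K'$. Connectedness gives convexity, and (3) follows.

Let $\Psi(f)=\sum_k\psi(f^k)$. Integrating (7) gives

$$\nabla\Psi(f(t_1))-\nabla\Psi(f(t_0))\in\operatorname{range}\bar A^\top.\tag{8}$$

If $w(t_1)=w(t_0)$, this vector is orthogonal to $f(t_1)-f(t_0)$. Summing (3) over the contacts yields $\xi(t_1)=\xi(t_0)$.

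**Proof of 2):** Scale-equivariance makes $\mathcal K'$ a cone and gives $G(tx)=t^{-2}G(x)$. Let $\gamma:[0,1]\to\mathcal K'$ be a closed piecewise $C^1$ curve, and set

$$\eta=\bar A_1^{-\top}G(\gamma)\dot\gamma,\qquad\bar\eta=\int_0^1\eta\,dt.$$

We move the first wrench along $\gamma$ and load the other contacts lightly. Fix $\bar x\in\mathcal K'$. Take $f^1=\gamma$ and $f^k=\varepsilon x^k$ for $k\ge2$, where

$$\dot x^k=\varepsilon G(x^k)^{-1}\bar A_k^\top\eta,\qquad x^k(0)=\bar x.$$

For small $\varepsilon$, Peano's theorem gives solutions on $[0,1]$ within $O(\varepsilon)$ of $\bar x$. Then (7) holds, and

$$f^k(1)-f^k(0)=\varepsilon^2G(\bar x)^{-1}\bar A_k^\top\bar\eta+o(\varepsilon^2),\qquad k\ge2.$$

Close the path of $w$ on $[1,2]$ with the constant velocity $\dot w=w(0)-w(1)=O(\varepsilon^2)$. On this interval,

$$\eta=\Big(\sum_k\bar A_kG(f^k)^{-1}\bar A_k^\top\Big)^{-1}\dot w.$$

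The first summand is uniformly positive definite while $f^1$ is near $\gamma(0)$. Thus $\eta=O(\varepsilon^2)$, $\dot f^1=O(\varepsilon^2)$, and $\dot f^k=O(\varepsilon^4)$ for $k\ge2$. In particular the solution extends to $t=2$.

Absence of drift gives $f^2(2)=f^2(0)$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we obtain $\bar\eta=0$. Since $\gamma$ was arbitrary, $G=Dy$ for a $C^1$ map $y:\mathcal K'\to\mathbb R^6$.

The map $y(tx)-y(x)/t$ has zero derivative in $x$, so it depends only on $t$. Differentiating at $t=1$ shows that $G(x)x+y(x)$ is constant. Finally, $\Phi\mathbf v=\phi$, so $\psi=-\mathbf v^\top\phi^{-1}$ satisfies

$$\nabla\psi=-\Phi^{-\top}\mathbf v=-G(x)x=y(x)+\text{const}.$$

Hence $\nabla^2\psi=G$. ∎

### B. Proof of Lemma 2

Let $\Omega\subset\mathbb R^n$ be open and connected, and let $\kappa\in\{0,1\}$. For $b:\Omega\to\mathbb R$ and $Y:\Omega\to\mathbb R^n$, define the *defect*

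$$\Delta=\nabla^2b-\kappa\nabla b\nabla b^\top-DY^\top DY.$$

**Claim.** *Suppose that $b,Y$ are smooth, $Y$ is a diffeomorphism onto $\mathbb R^n$, and $\Delta>0$. Then there are $b_\infty\in C^2(\Omega)$ and a $C^1$ diffeomorphism $Y_\infty:\Omega\to\mathbb R^n$ with zero defect.*

*One step.* Let $(b,Y)$ be smooth with $DY$ invertible. Take $a\in C_c^\infty(\Omega)$ and a constant vector $\ell\ne0$. Set

$$\nu=DY^{-\top}\ell,\qquad\sigma=a|\nu|,\qquad r=\frac\sigma{\sqrt{2+\sigma^2}},\qquad k(z,\theta)=\frac{1-r^2}{1-2r\cos\theta+r^2}.$$

Since $k=1+2\sum_{j\ge1}r^j\cos j\theta$, the $\theta$-means of $k$ and $k^2$ are $1$ and $1+\sigma^2$. Moreover,

$$|\log k|\le2\operatorname{artanh}|r|=2\operatorname{arsinh}(|\sigma|/\sqrt2)\le\sqrt2|\sigma|.$$

There are therefore smooth functions $\Gamma,\Lambda$, periodic and of zero mean in $\theta$, with

$$\partial_\theta\Gamma=k-1,\qquad\partial_\theta^2\Lambda=\frac{k^2-1}{|\nu|^2}-a^2.$$

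Both vanish where $a=0$. For a large frequency $\omega$, define

$$Y'=Y+\frac{\Gamma(z,\omega\ell^\top z)}\omega\frac\nu{|\nu|^2},\qquad b'=b+\frac{\Lambda(z,\omega\ell^\top z)}{\omega^2}.$$

Using $\ell^\top=\nu^\top DY$, we find

$$DY'=\Big(I+(k-1)\frac{\nu\nu^\top}{|\nu|^2}\Big)DY+O(\omega^{-1}).$$

Up to $O(\omega^{-1})$, the matrix $DY^\top DY$ changes by $(k^2-1)\ell\ell^\top/|\nu|^2$, and $\nabla^2b$ changes by $\partial_\theta^2\Lambda\,\ell\ell^\top$. Hence

$$\Delta'=\Delta-a^2\ell\ell^\top+O(\omega^{-1}).\tag{9}$$

The changes in $Y$, $b$ and $\nabla b$ are $O(\omega^{-1})$, and all changes are supported in $\operatorname{supp}a$. Given $\delta>0$, for large $\omega$ the matrix $J=DY'DY^{-1}$ is invertible and

$$1+\|J^{\pm1}-I\|\le\exp(\sqrt2|\sigma|+\delta).\tag{10}$$

*One stage.* We use Nash's decomposition [14]: a smooth positive definite matrix field on $\Omega$ is a locally finite sum $\sum_ja_j^2\ell_j\ell_j^\top$, with $a_j\in C_c^\infty(\Omega)$, constant vectors $\ell_j$, and each point in at most $M=M(n)$ supports. It is obtained by writing the field locally as a positive combination of a basis of rank-one forms, and patching with a partition of unity by squares of bounded multiplicity.

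Suppose $\Delta>0$, and put $\rho=\|DY^{-\top}\Delta DY^{-1}\|$ pointwise. Given $\delta\in(0,1]$, define continuous functions

$$B_0=1,\qquad B_{i+1}=B_i\exp(B_i\sqrt{2\rho}+\delta).$$

Choose a smooth $\tau:\Omega\to(0,1)$ with $\frac32\tau\rho B_M^2\le\delta^2$. Decompose $(1-\tau)\Delta$ and perform the corresponding steps in turn. Choose the successive frequencies so large that:

- (10) holds at every step;
- the errors in (9) sum to a matrix between $-\tau\Delta/2$ and $\tau\Delta/2$;
- $Y$, $b$ and $\nabla b$ each move by at most $\delta$ in total.

By local finiteness, the resulting pair $(b^+,Y^+)$ is smooth, and $\frac12\tau\Delta\le\Delta^+\le\frac32\tau\Delta$.

At a given point, let $J_{(i)}$ be the product of the first $i$ matrices $J$ acting there. We claim that $1+\|J_{(i)}^{\pm1}-I\|\le B_i$. If this holds for $i$, then $a_j^2\ell_j\ell_j^\top\le\Delta$ gives $|\sigma|\le B_i\sqrt\rho$ at the next step, and (10) gives the claim for $i+1$. At most $M$ steps act at the point, so

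$$\|(DY^+DY^{-1})^{\pm1}-I\|\le B_M-1,\qquad\rho^+\le\tfrac32\tau\rho B_M^2\le\delta^2.$$

*Convergence.* Run the stages with $\delta_j=2^{-j}$, $j\ge1$. From the second stage on, $\sqrt\rho\le2\delta_j$, so $B_M-1=O(2^{-j})$ uniformly. Thus $DY_j$ and $DY_j^{-1}$ converge locally uniformly, and $\Delta_j\to0$ locally uniformly. The sequences $Y_j$, $b_j$ and $\nabla b_j$ converge as well, and hence so does

$$\nabla^2b_j=\Delta_j+\kappa\nabla b_j\nabla b_j^\top+DY_j^\top DY_j.$$

The limit pair lies in $C^2\times C^1$ and has zero defect. Since $|Y_\infty-Y|\le1$, the local diffeomorphism $Y_\infty$ is proper. It is therefore a covering of $\mathbb R^n$, and so a diffeomorphism. This proves the Claim.

**Proof of 1):** Let $\Omega$ be the given convex set, let $\kappa=0$, and let $Y:\Omega\to\mathbb R^6$ be any smooth diffeomorphism.

Exhaust $\Omega$ by compact polytopes $Q_j\subset\operatorname{int}Q_{j+1}$. Summing one function for each facet gives smooth convex $E_j\ge0$ that vanish on $Q_j$ and exceed $j$ outside $Q_{j+1}$. Then $E=|z|^2+\sum_jE_j$ is smooth on $\Omega$, has compact sublevel sets, and satisfies $\nabla^2E\ge2I$.

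For a smooth convex increasing $\chi$ with sufficiently large derivative, $b=\chi\circ E$ satisfies $\nabla^2b\ge2\chi'(E)I>DY^\top DY$. By the Claim, $\phi=Y_\infty^{-1}$ has the potential $b_\infty$.

**Proof of 2):** Take $\Omega=\mathbb D\times(-1,1)^3$ and $\kappa=1$. Write $z=(z_1,\dots,z_4)$ for the four factors, and set

$$\beta_j=-\log(1-|z_j|^2),\qquad b=\tfrac18\sum_j\beta_j,\qquad Y=\big(\tfrac16(1+\beta_j)z_j\big)_{j=1}^4.$$

Each block of $Y$ is a radial diffeomorphism onto a Euclidean space. In its own block, $\nabla^2\beta_j=2e^{\beta_j}I+\nabla\beta_j\nabla\beta_j^\top$. Let $Z=\sum_j\nabla^2\beta_j>0$. Cauchy–Schwarz and $(1+\beta_j)^2\le2e^{\beta_j}$ give

$$\nabla b\nabla b^\top\le Z/16,\qquad DY^\top DY\le Z/18.$$

Thus $\Delta\ge(\frac18-\frac1{16}-\frac1{18})Z>0$, and the Claim applies. For $x=t(1,z)\in\mathcal K$, define

$$\psi(x)=b_\infty(z)-\log t,\qquad\phi^{-1}(x)=(-\psi(x),Y_\infty(z)).$$

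This defines a scale-equivariant parametrisation of $\mathcal K$. Differentiating $e^{-\psi}=te^{-b_\infty(z)}$ twice in $x$ gives

$$\nabla^2\psi-\nabla\psi\nabla\psi^\top=Dz^\top(\nabla^2b_\infty-\nabla b_\infty\nabla b_\infty^\top)Dz.$$

Since the defect is zero, $\nabla^2\psi=(D\phi^{-1})^\top D\phi^{-1}=G$. ∎

### C. Proof of Lemma 3

**Proof of 1):** Every $z\in F$ satisfies $z_F^\top z=|z_F|^2$. Hence $v_F=\Pi_F\mathbf v$, where $\Pi_F$ is the orthogonal projector onto the span of $\{1\}\times F$. Along a flag these spaces are nested, and $|z_F|$ strictly decreases. The $r_i$ are therefore nonzero and mutually orthogonal, with

$$\sum_ir_i=\mathbf v,\qquad\Pi_{F_j}=\sum_{i\le j}\frac{r_ir_i^\top}{|r_i|^2}.$$

Call $\{\sum_iu_ir_i:u_1\ge\dots\ge u_6\}$ the *chamber* of the flag. On it, summation by parts gives

$$\begin{aligned}\xi&=u_6\mathbf v+\sum_{i\le5}(u_i-u_{i+1})v_{F_i},\\ \phi_N&=e^{u_6}\mathbf v+\sum_{i\le5}(e^{u_i}-e^{u_{i+1}})v_{F_i},\\ \Phi&=e^{u_6}I+\sum_{i\le5}(e^{u_i}-e^{u_{i+1}})\Pi_{F_i}=\sum_ie^{u_i}\frac{r_ir_i^\top}{|r_i|^2}.\end{aligned}\tag{11}$$

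By the barycentric subdivision of $\partial Q$, every $\xi\in\mathbb R^6$ is uniquely a real multiple of $\mathbf v$ plus a positive combination of the $v_F$ along a possibly empty chain of proper faces. It lies in $\mathcal K(P_N)$ exactly when that multiple is positive.

Only faces with $u_i>u_{i+1}$ contribute to (11). Thus the formulas for $\phi_N$ and $\Phi$ agree wherever chambers meet. The map preserves the chain and exponentiates the successive partial sums of the coefficients, so it is a bijection onto $\mathcal K(P_N)$.

There are finitely many chambers, and the map is smooth on each. Hence it is $C^1$, with locally Lipschitz and positive definite gradient. Adding $s$ to all the $u_i$ proves scale-equivariance.

**Proof of 2):** Let $\psi=-\mathbf v^\top\phi_N^{-1}$, which is $C^1$. On the image of a chamber, $e^{u_i}=r_i^\top x/|r_i|^2$, and

$$\psi=-\sum_i|r_i|^2\log\frac{r_i^\top x}{|r_i|^2},\qquad\nabla^2\psi=\sum_ie^{-2u_i}\frac{r_ir_i^\top}{|r_i|^2}=\Phi^{-2}=G.$$

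Since $G$ is continuous, $\psi$ is $C^2$ and is a potential. ∎

### D. Proof of Theorem 1

We may assume that (5) holds, by proving the bounds for every larger $L$ and passing to the limit. By Lemma 1, $\mathcal K'$ is a convex cone and $\psi=-\mathbf v^\top\phi^{-1}$ is a potential.

Let $Y(x)\in\mathbf v^\perp\cong\mathbb R^5$ be the component of $\phi^{-1}(x)$ orthogonal to $\mathbf v$. It is a bijection from the rays of $\mathcal K'$ onto $\mathbb R^5$. We first show that

$$2|Y(x)-Y(x')|-2\le d(x,x')\le L|Y(x)-Y(x')|+B.\tag{12}$$

The right inequality follows from (5), since $d$ depends only on rays.

For the left one, let $x,x'$ lie on different rays. Their plane meets $\overline{\mathcal K'}$ in a sector with edge vectors $a,b$. The curve $x(r)=e^{r/2}a+e^{-r/2}b$ meets the two rays at parameters differing by $d(x,x')$.

We have $\psi(tx)=\psi(x)-\log t$, so $\nabla\psi(x)^\top x=-1$. For $\bar x\in\mathcal K'$, let $t\to\infty$ in

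$$\psi(t\bar x)\ge\psi(x)+\nabla\psi(x)^\top(t\bar x-x).$$

This gives $\nabla\psi(x)^\top\bar x\le0$, and by continuity the same holds for $a$ and $b$. Hence $\theta(r)=\psi(x(r))$ satisfies $|\dot\theta|\le1/2$, where dots denote derivatives in $r$. Since $\ddot x=x/4$,

$$\ddot\theta=\dot x^\top G\dot x-\tfrac14=\dot\theta^2+|\dot Y|^2-\tfrac14.$$

Therefore $|\dot Y|\le|\dot Y|^2+\frac14\le\ddot\theta+\frac12$. Integration proves (12).

**Proof of 1):** Colbois and Verovic [20, Theorem 1.4] prove that a bounded open convex set is the interior of a polytope if its Hilbert metric embeds quasi-isometrically in a finite-dimensional normed space. By (12), this applies to the cross-section $f_z=1$ of $\mathcal K'$.

We count extreme rays by packing, as in [20]. Let $a_1,\dots,a_M$ generate them, fix $\bar x\in\mathcal K'$, and put $x_j=a_j+e^{-R}\bar x$. As $R\to\infty$, we have $d(\bar x,x_j)\le R+O(1)$. For $i\ne j$, some facet contains $a_i$ but not $a_j$, and conversely. Hence $d(x_i,x_j)\ge2R-O(1)$.

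By (12), the points $Y(x_j)$ lie in a ball of radius $R/2+O(1)$ and are at least $2R/L-O(1)$ apart. Comparing volumes gives $M\le(1+L/2)^5$.

**Proof of 2):** By item 1), $P$ is a polygon. Write $P=\{l_1>0,\dots,l_N>0\}$, with one affine function for each side, in cyclic order.

*The geometry at large scale.* Define

$$h(p,q)=\big((-\log l_j(p))_{j\le N},\ (-\log(1\pm q_i))_{i\le3}\big)\in\mathbb R^{N+6}.$$

The supremum defining $d$ is attained on facet forms. Thus $d=\operatorname{osc}(h-h')$, where $\operatorname{osc}$ is the largest coordinate minus the smallest.

Let $\mathcal C\subset\mathbb R^N$ consist of the nonnegative vectors supported in two cyclically consecutive coordinates. Let $\mathcal T$ be the product of $\mathcal C$ with three copies of $\{(s,t)\ge0:st=0\}$. We identify each copy with $\mathbb R$, so that $\mathcal T\cong\mathcal C\times\mathbb R^3$.

The image of $h$ is at finite Hausdorff distance from $\mathcal T$. Indeed, the $l_j$ are bounded above, and only those belonging to a common vertex can be small together. Near that vertex, the two functions take all small positive values independently. The interval factors are treated in the same way.

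Any difference of two points of $\mathcal T$, or of two values of $h$, has a nonnegative and a nonpositive coordinate. On such differences, $|\cdot|_\infty\le\operatorname{osc}\le2|\cdot|_\infty$.

By (12) and a diagonal argument, the maps $y\mapsto h(Y^{-1}(Ry))/R$ converge locally uniformly along a sequence $R\to\infty$. The limit $\Theta:\mathbb R^5\to\mathcal T$ satisfies

$$2|y-y'|\le\operatorname{osc}(\Theta(y)-\Theta(y'))\le L|y-y'|.\tag{13}$$

It is onto. Given $\zeta\in\mathcal T$, choose $y_R$ with $h(Y^{-1}(Ry_R))=R\zeta+O(1)$. The $y_R$ are bounded by (12), and any limit point maps to $\zeta$. Hence $\Theta$ is a bi-Lipschitz homeomorphism.

*A circle that goes around the polygon.* Write $\Theta=(\alpha,\beta)\in\mathcal C\times\mathbb R^3$, and let $\Sigma=\{\alpha=0\}$. By (13),

$$|\alpha(y)|_\infty/L\le\operatorname{dist}(y,\Sigma)\le|\alpha(y)|_\infty/2,\tag{14}$$

where the right inequality compares $y$ with $\Theta^{-1}(0,\beta(y))$.

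The map $\beta\mapsto\Theta^{-1}(0,\beta)$ is a bi-Lipschitz parametrisation of $\Sigma$. By Rademacher's theorem, it is differentiable at some $\beta_0$, necessarily with injective differential. Let $y_0$ be the corresponding point, and let $V$ be the affine tangent 3-plane there. In a ball of radius $O(\varepsilon)$ about $y_0$, every point of $\Sigma$ is within $o(\varepsilon)$ of $V$, and conversely.

Let $\gamma$ be the circle of radius $\varepsilon$ about $y_0$ in the plane normal to $V$. By (14),

$$|\alpha|_\infty\ge2\varepsilon(1-o(1))\quad\text{on }\gamma.\tag{15}$$

For small $\varepsilon$, the loop $\alpha\circ\gamma$ is not contractible in $\mathcal C\setminus\{0\}\cong S^1\times(0,\infty)$. Otherwise, we could contract it while keeping $|\alpha|_\infty$ between its extreme values on $\gamma$, and contract $\beta\circ\gamma$ linearly to $\beta_0$. Applying $\Theta^{-1}$ would contract $\gamma$ within distance $O(\varepsilon)$ of $y_0$, and at distance at least $\varepsilon/L$ from $\Sigma$. This contraction would avoid $V$, which is impossible.

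*Its length.* The loop $\alpha\circ\gamma$ must therefore visit, in cyclic order, the $2N$ rays spanned by the vectors $e_j$ and $e_j+e_{j+1}$ of $\mathbb R^N$. Between two consecutive rays, one coordinate changes between zero and the full value of $|\alpha|_\infty$. By (15), the length of the loop in the maximum norm is at least $4N\varepsilon(1-o(1))$. By (13), it is at most $2\pi\varepsilon L$. Hence $N\le\pi L/2$.

**Proof of 3):** Fix a chamber and a facet form $\lambda$ of $\mathcal K(P_N)$. There is an index $j$ such that $\lambda(v_{F_i})$ is zero for $i<j$ and positive for $i\ge j$. By (11), the ratio $\lambda(\phi_N)/e^{u_j}$ lies between two positive constants on the chamber.

The gradients $\nabla u_i=r_i/|r_i|^2$ are orthogonal. Thus (5) holds within the chamber with

$$L^2=\max_{i\ne j}\big(|r_i|^{-2}+|r_j|^{-2}\big).$$

Any segment splits into a bounded number of pieces lying in single chambers. The largest of these constants therefore works globally.

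Put $M=2+3/N$, the maximum of $1+|z_F|^2$. Then $|r_1|^2=1/M$, and for $i\ge2$,

$$|r_i|^2=\frac1{1+|z_{F_i}|^2}-\frac1{1+|z_{F_{i-1}}|^2}\ge\frac{|z_{F_{i-1}}|^2-|z_{F_i}|^2}{M^2}.$$

The five numerators are $\sin^2(\pi/N)$, $\cos^2(\pi/N)$, and three copies of $1/N$. Hence $|r_i|^{-2}\le M^2N$ for all but at most one index. Both $N$ and $\csc^2(\pi/N)$ are at most $N^2/\pi^2+\pi^2/4$. It follows that

$$L^2\le M^2\big(N^2/\pi^2+\pi^2/4+N\big)=M^2(N/\pi+\pi/2)^2.$$

For $N\ge4$, this gives $L\le2N/\pi+\pi+3/\pi+3\pi/8<2N/\pi+6$.

Finally, a convex polygon in $\mathbb D$ with at most $N$ sides has area at most $\pi C(N)$. Items 2) and 3) give the two bounds in (6). The expansion follows from $C(N)=1-2\pi^2/(3N^2)+O(N^{-4})$. ∎

### E. Proof of Lemma 4

Suppose that such a map exists. By Lemma 1 it has a potential $\psi$. For a constant vector $a$, set $C_a=\Phi^{-1}\partial_a\Phi$. Symmetry of second derivatives gives $C_ab=C_ba$.

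The Jacobian of $\nabla\psi\circ\phi$ is $\Phi^{-\top}$, which is $C^1$. The same symmetry therefore gives $C_a^\top b=C_b^\top a$. Together, these identities make the trilinear form $c^\top C_ab$ fully symmetric.

In the sense of distributions,

$$\partial_bC_a-\partial_aC_b=C_aC_b-C_bC_a.$$

The left side is symmetric and the right side is skew-symmetric. Hence the $C_a$ commute, which is the usual flatness condition [10].

Scale-equivariance gives $C_{\mathbf v}=I$. At $\xi=0$, central symmetry makes the trilinear form invariant under reversal of $\mathbf v^\perp$, so it vanishes on triples from $\mathbf v^\perp$. For $a,b\perp\mathbf v$, we obtain $C_a\mathbf v=a$ and $C_ab=(a^\top b)\mathbf v$. If $a,b$ are orthonormal, then $C_aC_bb=a$ and $C_bC_ab=0$, a contradiction. ∎

### F. Proof of Lemma 5

**Proof of 1) and 2):** The closed-loop vector field is continuous, so local solutions exist. Along any solution, $\ddot H=\ddot H^*$, and hence $\bar Af=w^\circ$.

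Two solutions with the same initial state have the same total wrench at each time. By (8), their values of $\nabla\Psi$ differ by an element of $\operatorname{range}\bar A^\top$. They coincide by (3).

Let $\mathcal W_0\subset\mathcal W$ be compact. Since $\bar A$ is an open map, there is a compact $\mathcal F\subset(\mathcal K')^{n_c}$ with $\mathcal W_0\subset\bar A\mathcal F$. Write $f_0=f(0)$ and

$$E(f)=\Psi(f)-\Psi(f_0)-\nabla\Psi(f_0)^\top(f-f_0).$$

This convex function has a strict minimum at the interior point $f_0$, so its sublevel sets are bounded.

At any time with $w^\circ\in\mathcal W_0$, choose $\bar f\in\mathcal F$ with $\bar A\bar f=\bar Af$. By (8), $\nabla E(f)^\top(\bar f-f)=0$. Convexity gives $E(f)\le E(\bar f)\le\max_{\mathcal F}E$, so $f$ is uniformly bounded at these times. If $\bar\xi$ denotes the free variables of $\bar f$, then (3) and (8) give

$$|\xi-\bar\xi|^2\le(\nabla\Psi(f)-\nabla\Psi(\bar f))^\top(f-\bar f)=(\nabla\Psi(f_0)-\nabla\Psi(\bar f))^\top(f-\bar f).$$

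Thus $\xi$ is bounded by a constant depending only on $f_0$ and $\mathcal W_0$. In particular, the solution extends over every compact time interval starting at zero on which $w^\circ\in\mathcal W$.

Conversely, $w^\circ\in\mathcal W$ whenever the solution exists. If $\xi$ is bounded, the solution is global and $w^\circ$ stays in the continuous image of a closed ball, which is a compact subset of $\mathcal W$.

**Proof of 3):** Let the initial errors have size at most $\delta$. The linear error system decays exponentially. Hence $\dot H^\circ-\dot H_d$ and, by integration, $c^\circ-c_d$ are $O(\delta)$ uniformly in time.

The matrix $X(c)^{-1}$ is affine in $c$, and $c_d$ and $w_d$ are bounded. Therefore $\sup_t|w^\circ-w_d|=O(\delta)$. For small $\delta$, $w^\circ$ stays in a compact subset of $\mathcal W$, and items 1) and 2) apply. ∎
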